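\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PZ}{P_{\mathcal{Z}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exactly Optimal Extra-Point Methods for Strongly Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extra-point method of Huang and Zhang solves a strongly monotone variational inequality with condition number $\kappa$ in $\mathcal{O}(\kappa\ln(1/\epsilon))$ iterations, each using two operator evaluations and one projection. We determine exactly what such iterations can achieve. An explicit scheme of the same cost reduces the squared distance to the solution by $\left(\frac{\kappa-1}{\kappa+1}\right)^N$ in $N$ iterations. For every $\kappa$ and $N$, no method with $N$ projections has a better dimension-free guarantee, even if it is randomized and knows the operator completely. We also find the exact minimax error after $N$ projections in constrained strongly convex minimization, and attain it with three gradients per projection. For large $\kappa$ this halves the number of projections needed by optimal methods that use one gradient per projection. Finally, for operators defined only on the feasible set, we give a single-call scheme that is optimal to within one evaluation under generalized strong monotonicity.
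\end{abstract}

\section{Introduction}

Let $\Z\subseteq\R^n$ be nonempty, closed and convex. The variational inequality (VI) associated with an operator $F$ asks for $z^*\in\Z$ with
\begin{equation}\label{vi}
\ip{F(z^*)}{z-z^*}\ge0,\quad\forall z\in\Z .
\end{equation}
Complementarity problems, constrained minimization and saddle-point problems all take this form \cite{FP}. Our main setting is that of a strongly monotone Lipschitz operator: for some $L>\mu>0$ and all $z,z'$ in the domain of $F$,
\begin{equation}\label{sm}
\ip{F(z)-F(z')}{z-z'}\ge\mu\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le L\|z-z'\| .
\end{equation}
The solution is then unique. We write $\kappa=L/\mu$ and $\sigma=1/\kappa$.

The optimal order of complexity for reaching $\|z-z^*\|\le\epsilon$ is $\kappa\ln(1/\epsilon)$ \cite{NS,ZHZ}. Huang and Zhang \cite{HZ} attain it with an extra-point framework that combines the extra-gradient step \cite{Kor}, optimism \cite{Pop} and momentum. Their main theorem concerns an operator defined on $\R^n$ and an iteration with two evaluations and one projection. We ask for the best contraction that an iteration of this cost can guarantee.

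Table~\ref{tab:rates} collects the relevant bounds. The optimistic method (OGDA) \cite{Pop,MT} has the factor $1/(1+\sigma)$ for the squared distance \cite{KLL,HZ}. Tseng's method \cite{Tseng} uses two evaluations and one projection, and a factor $1-2\sigma+o(\sigma)$ for it follows from the hybrid proximal extragradient analysis in \cite{AMS}. Peaceman--Rachford splitting has the factor $(1-\sigma)/(1+\sigma)$, which Giselsson \cite{Gis} showed to be tight for that method. It must, however, solve a nonlinear equation in $F$ at every iteration.

As for lower bounds, the sharpest one we know is due to Shugart and Altschuler \cite{SA}. It counts evaluations, applies to Krylov-subspace methods, and equals $\exp(-(\frac{8}{3\sqrt3}+o(1))\sigma)$ per evaluation. For an iteration with two evaluations, this leaves the coefficient of $\sigma$ between $2$ and $3.08$. Exact minimax results are known for some neighboring problems, notably fixed-point iteration \cite{PR} and the gradient complexity of strongly convex minimization \cite{DT,TD}.

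\begin{table}[ht]
\centering
\begin{tabular}{||l|c|c|c||}\hline\hline
{\it Method} & {\it Evaluations} & {\it Projections} & {\it Factor}\\ \hline\hline
projection method & 1 & 1 & $1-\sigma^2$\\ \hline
extra-point \cite[Theorem 3.3]{HZ} & 2 & 1 & $1-5\sigma/256$\\ \hline
extra-point \cite[Theorem 3.5]{HZ} & 2 & 2 & $1-\sigma/32$\\ \hline
OGDA & 1 & 1 & $1/(1+\sigma)$\\ \hline
Tseng's method & 2 & 1 & $1-2\sigma+o(\sigma)$\\ \hline
Peaceman--Rachford & a resolvent of $F$ & 1 & $(1-\sigma)/(1+\sigma)$\\ \hline\hline
Theorem \ref{th:vi} & 2 & 1 & $(1-\sigma)/(1+\sigma)$\\ \hline
lower bound, Theorem \ref{th:vi-low} & unlimited & 1 & $(1-\sigma)/(1+\sigma)$\\ \hline\hline
\end{tabular}
\caption{Cost and linear rate of the squared distance, per iteration. The entries for \cite{HZ} are those stated there for the recommended parameters.}
\label{tab:rates}
\end{table}

This paper closes the gap, for every $\kappa$ and every number $N$ of iterations. We show that two explicit evaluations can replace the resolvent at no loss, and that no method makes better use of its projections. The minimax value of $\|\hat z-z^*\|/\|z^0-z^*\|$, where $\hat z$ is the output after $N$ projections, is therefore exactly $\left(\frac{\kappa-1}{\kappa+1}\right)^{N/2}$. Relative to Tseng's method, the gain in the upper bound is of higher order in $\sigma$, and the lower bound shows that nothing more can be gained.

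When $F$ is a gradient, we show that the minimax value is exactly
\begin{equation}\label{value}
\frac{2}{(1+\sqrt\sigma)\rho^{-N}+(1-\sqrt\sigma)\rho^{N}},\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{equation}
and that $3N$ gradients suffice to attain it. Here the gain is in the leading constant, since no method with one gradient per projection can beat the rate $1-\sqrt\sigma$.

Section~\ref{sec:step} analyzes a single projection step. Section~\ref{sec:vi} contains the results for VI, first with $F$ defined everywhere and then with $F$ defined only on $\Z$. Section~\ref{sec:opt} treats strongly convex optimization. The longer proofs are in the appendix.

\section{An Analysis of One Projection Step}\label{sec:step}

Let $\PZ$ be the Euclidean projection onto $\Z$. We use three standard facts. First, $\ip{x-\PZ(x)}{\PZ(x)-z}\ge0$ for $z\in\Z$. Second, both $\PZ$ and $2\PZ-I$ are nonexpansive. Third, $z^*=\PZ(z^*-\gamma F(z^*))$ for every $\gamma>0$.

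Our upper bounds for VI need less than \eqref{sm}. It is enough that, for some $c\in[0,\mu]$ and $\ell>0$,
\begin{equation}\label{gsm}
G:=F-cI\ \text{ is $\ell$-Lipschitz},\qquad \ip{F(z)}{z-z^*}\ge\mu\|z-z^*\|^2,\quad\forall z\in\Z .
\end{equation}
For $c=0$ this is the generalized strong monotonicity of \cite{KLL}, which allows non-monotone operators. Under \eqref{sm} we have
\[
\|F(z)-F(z')-\mu(z-z')\|^2\le(L^2-\mu^2)\|z-z'\|^2 .
\]
Together with \eqref{vi}, this shows that \eqref{sm} implies \eqref{gsm} with
\begin{equation}\label{shift}
c=\mu,\qquad \ell=\sqrt{L^2-\mu^2}.
\end{equation}

Fix $\theta\in(0,1)$ and put $\eta=(1-\theta)/(2\mu)$. Given an estimate $u$ of $z^*$ and an extra point $x$ in the domain of $F$, consider the step
\begin{equation}\label{step}
z^+=\PZ\left(\frac{\theta u-\eta G(x)}{\theta+\eta c}\right),\qquad u^+=z^++\eta\big(G(x)-G(z^+)\big).
\end{equation}
The correction in $u^+$ is of Tseng's type. The next estimate is a form of the hybrid proximal extragradient inequality \cite{SS}, with the averaging that is used to exploit strong monotonicity in \cite{NS,BTB,JM}.

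\begin{lemma}\label{lem:step}
Under \eqref{gsm}, the step \eqref{step} satisfies $\|u^+-z^+\|\le\eta\ell\|x-z^+\|$ and
\[
\|u^+-z^*\|^2\le\theta\|u-z^*\|^2+\|u^+-z^+\|^2-\theta\|u-z^+\|^2 .
\]
\end{lemma}
\begin{proof}
The first claim is the Lipschitz bound on $G$. Let $\nu=\theta u-\eta G(x)-(\theta+\eta c)z^+$. The projection inequality gives $\ip{\nu}{z^+-z^*}\ge0$, and substitution gives $u^+-z^+=\theta(u-z^+)-\eta F(z^+)-\nu$. Since $1-2\eta\mu=\theta$,
\begin{align*}
\|u^+-z^*\|^2-\|u^+-z^+\|^2&=\|z^+-z^*\|^2+2\ip{u^+-z^+}{z^+-z^*}\\
&\le\theta\|z^+-z^*\|^2+2\theta\ip{u-z^+}{z^+-z^*}\\
&=\theta\|u-z^*\|^2-\theta\|u-z^+\|^2 .\qedhere
\end{align*}
\end{proof}

The two schemes of the next section come from two choices of the extra point $x$.

\section{Optimal Extra-Point Schemes for Strongly Monotone VI}\label{sec:vi}

\subsection{A scheme with two evaluations and one projection}

Suppose that $F$ is defined on $\R^n$. Starting from any $u^0=z^0\in\R^n$, let
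\begin{equation}\label{scheme1}
\left\{\begin{array}{ccl}
z^{k+1}&=&\PZ\left(u^k-\frac1LF(u^k)\right),\\[2mm]
u^{k+1}&=&z^{k+1}+\frac{1}{L+\mu}\left(F(u^k)-F(z^{k+1})-\mu(u^k-z^{k+1})\right).
\end{array}\right.
\end{equation}

\begin{theorem}\label{th:vi}
If $F$ satisfies \eqref{sm} on $\R^n$, then the iterates of \eqref{scheme1} satisfy
\[
\|u^{k+1}-z^*\|^2\le\frac{\kappa-1}{\kappa+1}\,\|u^k-z^*\|^2,\qquad k=0,1,2,\dots
\]
More generally, under \eqref{gsm} the step \eqref{step} with $x=u$ and $\sqrt\theta=\ell/(\mu+\sqrt{\mu^2+\ell^2})$ satisfies $\|u^+-z^*\|^2\le\theta\|u-z^*\|^2$.
\end{theorem}
\begin{proof}
This $\theta$ solves $\ell(1-\theta)=2\mu\sqrt\theta$, so $\eta^2\ell^2=\theta$. With $x=u$, the last two terms in Lemma~\ref{lem:step} then have a nonpositive sum. For the constants \eqref{shift} we get $\theta=\frac{L-\mu}{L+\mu}$, $\eta=\frac1{L+\mu}$ and $\theta+\eta c=\eta L$, so \eqref{step} becomes \eqref{scheme1}.
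\end{proof}

Thus $\lceil\kappa\ln(\|z^0-z^*\|/\epsilon)\rceil$ iterations give an $\epsilon$-solution. The feasible iterates converge at the same rate, because nonexpansiveness and \eqref{sm} give $\|z^{k+1}-z^*\|^2\le2(1-\sigma)\|u^k-z^*\|^2$.

\subsection{A matching lower bound}

An \emph{$N$-projection method} receives a starting point $z^0\in\R^n$ and a complete description of $F$. It learns about $\Z$ only through $N$ adaptive queries to $\PZ$, and then returns a point $\hat z\in\R^n$. We impose no span condition and no limit on its other computations. The class contains $N$ iterations of \eqref{scheme1}, of Peaceman--Rachford splitting, and of the one-projection framework of \cite{HZ} with any parameters.

Our hard instances use a block-diagonal operator. The feasible set links consecutive blocks, so that each projection uncovers only one more block. Alternating chains of this kind appear in \cite{AS,WS}, and the adaptive choice of basis goes back to Nemirovsky \cite{Nem}. The exact constant comes from the way the blocks are linked. For a $2\times2$ matrix $H$ and $\zeta\in\R^2$, define
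\[
\Phi^\pm(\zeta)=\tfrac12\left(\|\zeta\|\,\|H\zeta\|\pm\ip{\zeta}{H\zeta}\right).
\]

\begin{lemma}\label{lem:chain}
Let $N\ge1$, let $H+H^\top$ be positive definite, and let the nonzero vectors $\zeta_0,\dots,\zeta_N\in\R^2$ satisfy
\begin{equation}\label{link}
\Phi^-(\zeta_{j-1})=\Phi^+(\zeta_j)\quad(1\le j<N),\qquad \Phi^-(\zeta_{N-1})=\ip{\zeta_N}{H\zeta_N}.
\end{equation}
Put $\Lambda=\|\zeta_N\|^2/\sum_{j=0}^N\|\zeta_j\|^2$. Let $F$ be the direct sum of $n/2$ copies of $H$, and let $z^0=0$.
\begin{enumerate}
\item[(a)] Let $n=6N+6$. For every deterministic $N$-projection method there is an affine subspace $\Z$ with $z^*\ne0$ and $\|\hat z-z^*\|^2\ge\Lambda\|z^*\|^2$.
\item[(b)] Let $n$ be a multiple of $2N+2$. For every randomized $N$-projection method there is an affine subspace $\Z$ with $z^*\ne0$ and $\mathbb{E}\|\hat z-z^*\|^2\ge\left(1-4(N+1)^3/n\right)\Lambda\|z^*\|^2$.
\end{enumerate}
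\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:chain}.
\end{proof}

\begin{theorem}\label{th:vi-low}
For all $L>\mu>0$ and $N\ge1$, statements (a) and (b) of Lemma~\ref{lem:chain} hold for a linear operator satisfying \eqref{sm}, with
\[
\Lambda=\left(\frac{\kappa-1}{\kappa+1}\right)^N .
\]
Hence no $N$-projection method, deterministic or randomized, has a smaller dimension-free bound on the mean squared error than $N$ iterations of \eqref{scheme1}.
\end{theorem}
\begin{proof}
Take $H=\begin{pmatrix}\mu&-\ell\\ \ell&\mu\end{pmatrix}$ with $\ell=\sqrt{L^2-\mu^2}$. Then $\|H\zeta\|=L\|\zeta\|$ and $\ip{\zeta}{H\zeta}=\mu\|\zeta\|^2$. Thus \eqref{sm} holds and $\Phi^\pm(\zeta)=\frac12(L\pm\mu)\|\zeta\|^2$. With $\theta=\frac{\kappa-1}{\kappa+1}$, choose $\|\zeta_j\|^2=\theta^j$ for $j<N$ and $\|\zeta_N\|^2=\theta^N/(1-\theta)$. Condition \eqref{link} follows from $L-\mu=(L+\mu)\theta=2\mu\theta/(1-\theta)$. The squared norms sum to $1/(1-\theta)$, so $\Lambda=\theta^N$.
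\end{proof}

A feasible starting point can save at most one projection, since any method can be started from $\PZ(z^0)$. Also, for large $\kappa$ the two evaluations in \eqref{scheme1} cannot be reduced to one within the class of methods covered by \cite{SA}, because $8/(3\sqrt3)<2$.

\subsection{A single-call scheme under domain restriction}

Now let $F$ be defined only on $\Z$. We take the last feasible iterate as the extra point. With $u^0=z^0\in\Z$, let
\begin{equation}\label{scheme2}
\left\{\begin{array}{ccl}
z^{k+1}&=&\PZ\left((\theta u^k-\eta G(z^k))/(\theta+\eta c)\right),\\[1mm]
u^{k+1}&=&z^{k+1}+\eta\left(G(z^k)-G(z^{k+1})\right),
\end{array}\right.
\qquad \sqrt\theta=\frac{2\ell}{\mu+\sqrt{\mu^2+4\ell^2}},\quad \eta=\frac{1-\theta}{2\mu}.
\end{equation}
Eliminating $u^k$, with $z^{-1}=z^0$ and $\alpha=\eta/(\theta+\eta c)$, gives
\[
z^{k+1}=\PZ\left(z^k-\alpha F(z^k)+c\theta\alpha(z^k-z^{k-1})-\theta\alpha(F(z^k)-F(z^{k-1}))\right).
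\]
This is OGDA with a heavy-ball term. It belongs to the framework of \cite{HZ}, although it lies outside the parameter region of Theorem 3.5 there.

\begin{theorem}\label{th:res}
Under \eqref{gsm}, the iterates of \eqref{scheme2} satisfy
\[
\|u^k-z^*\|^2+\|u^k-z^k\|^2\le\theta^k\|z^0-z^*\|^2 .
\]
In particular, $N$ evaluations produce a point $u^{N-1}$ with $\|u^{N-1}-z^*\|^2\le\theta^{N-1}\|z^0-z^*\|^2$.
\end{theorem}
\begin{proof}
Here $\ell(1-\theta)=\mu\sqrt\theta$, so $4\eta^2\ell^2=\theta$ and
\[
2\|u^{k+1}-z^{k+1}\|^2\le\tfrac\theta2\|z^k-z^{k+1}\|^2\le\theta\|u^k-z^k\|^2+\theta\|u^k-z^{k+1}\|^2 .
\]
Adding this to the main inequality of Lemma~\ref{lem:step} shows that $\|u^k-z^*\|^2+\|u^k-z^k\|^2$ contracts by $\theta$ in each iteration.
\end{proof}

Under \eqref{sm} and \eqref{shift} we have $1/\theta=1+\mu/(\ell\sqrt\theta)>1+\sigma$, so the OGDA factor is improved for every $\kappa$. On the class \eqref{gsm}, the bound is optimal to within one evaluation, even when projections are free.

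\begin{theorem}\label{th:res-low}
Let $c\in[0,\mu]$ satisfy $\mu-c\le\ell$, and let $\theta$ be as in \eqref{scheme2}. For every $N\ge1$ and $\delta\in(0,1)$ there is a polytope $\Z$ containing $z^0=0$ with the following property. For every randomized method that knows $\Z$ and makes $N$ evaluations in $\Z$, there is an operator satisfying \eqref{gsm} for which
\[
\|\hat z-z^*\|^2\ge(1-\delta)\,\theta^N\|z^0-z^*\|^2>0
\]
with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:res}.
\end{proof}

Theorem~\ref{th:res-low} concerns the wider class \eqref{gsm}. It does not determine the best constant per evaluation under \eqref{sm}.

\section{An Optimal Extra-Point Scheme for Strongly Convex Optimization}\label{sec:opt}

We turn to $\min_{z\in\Z}f(z)$, where $f:\R^n\to\R$ is $\mu$-strongly convex and $F=\nabla f$ is $L$-Lipschitz.

\subsection{Background and preparations}

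The scheme in \cite[Section 4]{HZ} treats $\Z=\R^n$ and has Nesterov's rate $1-\sqrt\sigma$ for the objective value. The triple momentum method \cite{VFL} and ITEM \cite{TD} have the rate $1-\sqrt\sigma$ for the distance; see \cite{UTDT} for a recent optimal method for composite problems. Drori and Taylor \cite{DT} proved that this rate is the best possible per gradient. Peaceman--Rachford splitting has the faster rate $\rho$ of \eqref{value} per projection \cite{GB}, but it needs the proximal operator of $f$. We show that three gradients can take the place of that operator.

Define
\[
p(y)=\frac{Ly-\nabla f(y)}{L-\mu},\qquad q(y)=\frac{\nabla f(y)-\mu y}{L-\mu},\qquad h(y)=\frac{f(y)-\frac\mu2\|y\|^2}{L-\mu}.
\]
Then $y=p(y)+q(y)$, and $h$ is convex with $1$-Lipschitz gradient $q$. By \cite[Theorem 2.1.5]{Nes},
\[
h(y)\ge h(y')+\ip{q(y')}{y-y'}+\tfrac12\|q(y)-q(y')\|^2 .
\]
For $\psi=h-\frac12\|q\|^2$, this reads $\psi(y)\ge\psi(y')+\ip{q(y')}{p(y)-p(y')}$. Write $p^*=p(z^*)$ and $q^*=q(z^*)$, and set $\phi(y)=\psi(y)-\psi(z^*)-\ip{q^*}{p(y)-p^*}$. We obtain
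\begin{equation}\label{phi}
\phi\ge0,\qquad\phi(z^*)=0,\qquad \phi(y')-\phi(y)\le\ip{q(y')-q^*}{p(y')-p(y)} .
\end{equation}
The function $\phi$ is the one used in the potential of ITEM \cite{TD}. We pair it with two estimates, $u$ of $sp^*+q^*$ and $v$ of $sp^*-q^*$. For $s\in(0,1]$ and $\tau\in[-1,1]$, put $\Gamma_s(\tau)=1+s^2-2s\tau\ge0$ and
\[
E_s(u,v,y,\tau)=\Gamma_s(\tau)\phi(y)+\frac{1+\tau}{2}\|u-sp^*-q^*\|^2+\frac{1-\tau}{2}\|v-sp^*+q^*\|^2 .
\]
Gradient evaluations will move $\tau$ from $1$ to $-1$, and a projection will reset it to $1$.

\subsection{A scheme with three gradients and one projection}

A \emph{move} with parameters $(\tau',\alpha,\beta)$ replaces the state $(u,v,y,\tau)$ by $(u',v',y',\tau')$. With $\delta=\tau-\tau'$, $\Gamma=\Gamma_s(\tau)$ and $\Gamma'=\Gamma_s(\tau')$, it is given by
\begin{equation}\label{move}
\left\{\begin{array}{ccl}
y'&=&\frac12(u-v)+\big(\Gamma p(y)+\delta(u+v)\big)/\Gamma',\\[1mm]
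r&=&q(y')-\frac12(u-v),\\[1mm]
u'&=&u+\alpha r,\qquad v'\ =\ v+\beta r .
\end{array}\right.
\end{equation}
Each move costs one new gradient, at $y'$. We use the four moves of Table~\ref{tab:moves}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c||c|c|c|c|c||}\hline\hline
{\it Move}&$\tau$&$\tau'$&$\Gamma'$&$\alpha$&$\beta$\\ \hline\hline
A&$1$&$\frac{1+s}2$&$1-s$&$0$&$-2$\\ \hline
B&$\frac{1+s}2$&$\frac{s^2+2s-1}2$&$(1-s)(1+s)^2$&$\frac{(1-s)(s^2+s-1)}{(1+s)^2}$&$-\frac{s^2+3s+3}{3+s}$\\ \hline
C&$\frac{s^2+2s-1}2$&$-1$&$(1+s)^2$&$0$&$-\frac{(1+s)^2}2$\\ \hline
D&$\frac{1+s}2$&$s$&$1-s^2$&$\frac{s(1-s)}{2(1+s)}$&$-\frac{2+s}2$\\ \hline\hline
\end{tabular}
\caption{Parameters of the four moves}
\label{tab:moves}
\end{table}

\begin{lemma}\label{lem:move}
For $0<s<1$, none of the moves in Table~\ref{tab:moves} increases $E_s$. The same holds for move C when $s=1$.
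\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:move}.
\end{proof}

Let $a_0=b_0=1$ and
\[
a_{k+1}=\frac{(L+\mu)a_k+2\mu b_k}{L-\mu},\qquad b_{k+1}=\frac{2La_k+(L+\mu)b_k}{L-\mu},\qquad \omega_k=\frac{La_k+\mu b_k}{L-\mu},\qquad s_k=\frac{a_k}{b_k}.
\]
These positive sequences satisfy
\begin{equation}\label{ab}
b_{k+1}-a_{k+1}=a_k+b_k,\qquad La_{k+1}-\mu b_{k+1}=La_k+\mu b_k ,
\end{equation}
so $s_0=1$ and $0<s_k<1$ for $k\ge1$. The recursion multiplies $a_k\pm\sqrt\sigma\,b_k$ by $\rho^{\mp1}$. With $\vartheta=\ln(1/\rho)$, this gives
\[
a_k=\cosh k\vartheta+\sqrt\sigma\sinh k\vartheta,\qquad \omega_k=\cosh((k+1)\vartheta) .
\]
In particular, $1/a_N$ is the quantity in \eqref{value}.

The scheme starts from $u=v=y=z^0$ and $\tau=1$. For $k=0,\dots,N-1$ it performs two steps.
\begin{enumerate}
\item With $s=s_k$, make the moves A, B, C. For $k=0$ make only move C, which then starts at $\tau=1$ and has $\Gamma=0$.
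\item Keep $y$, and set
\[
x^k=\frac{b_k}{\omega_k}v,\qquad z^{k+1}=\PZ(x^k),\qquad u=v=\frac{\omega_k}{b_{k+1}}\left(2z^{k+1}-x^k\right),\qquad\tau=1 .
\]
\end{enumerate}
Finally, with $s=s_N$, it makes the moves A and D and returns $\hat z=\big((1+s)u+(1-s)v\big)/(2s)$.

\begin{theorem}\label{th:opt}
Let $N\ge1$ and $R=\|z^0-z^*\|$. The scheme uses $N$ projections and $3N$ gradients, and
\[
\|\hat z-z^*\|\le\frac{R}{a_N}\le2\rho^NR .
\]
Its last feasible iterate satisfies $\|z^N-z^*\|\le R/\cosh N\vartheta$ and $f(z^N)-f(z^*)\le3L\rho^{2N}R^2$.
\end{theorem}
\begin{proof}
We follow the potential $b_k^2E_{s_k}$. Its initial value is $R^2$, since $p^*+q^*=z^*$, and by Lemma~\ref{lem:move} the moves do not increase it. For Step 2, let $g^*=\nabla f(z^*)$ and $\gamma_k=(a_k+b_k)/(La_k+\mu b_k)$. By \eqref{ab},
\[
a_kp^*-b_kq^*=\omega_k(z^*-\gamma_kg^*),\qquad a_{k+1}p^*+b_{k+1}q^*=\omega_k(z^*+\gamma_kg^*).
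\]
Hence the values of the potential before and after Step 2 are
\begin{gather*}
(a_k+b_k)^2\phi(y)+\omega_k^2\|x^k-(z^*-\gamma_kg^*)\|^2,\\
(b_{k+1}-a_{k+1})^2\phi(y)+\omega_k^2\|2\PZ(x^k)-x^k-(z^*+\gamma_kg^*)\|^2 .
\end{gather*}
The coefficients of $\phi$ agree by \eqref{ab}, and the nonexpansive map $2\PZ-I$ sends $z^*-\gamma_kg^*$ to $z^*+\gamma_kg^*$. So the potential never exceeds $R^2$.

After the last move we have $\tau=s=s_N$ and
\[
s(\hat z-z^*)=\tfrac{1+s}2(u-sp^*-q^*)+\tfrac{1-s}2(v-sp^*+q^*).
\]
Convexity of $\|\cdot\|^2$ and $\phi\ge0$ give $s^2\|\hat z-z^*\|^2\le E_s\le R^2/b_N^2$, which is the first claim.

For the feasible iterate, let $\gamma=\gamma_{N-1}\ge1/L$ and $e=x^{N-1}-z^*+\gamma g^*$. The potential before the last projection gives $\|z^N-z^*\|\le\|e\|\le R/\omega_{N-1}\le2\rho^NR$. The projection inequality gives
\[
\gamma\ip{g^*}{z^N-z^*}\le\ip{e-(z^N-z^*)}{z^N-z^*}\le\tfrac14\|e\|^2 .
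\]
Therefore $f(z^N)-f(z^*)\le\ip{g^*}{z^N-z^*}+\frac L2\|z^N-z^*\|^2\le\frac34L\|e\|^2$.
\end{proof}

The bound $R/\cosh N\vartheta$ is the classical bound of the Chebyshev iteration for unconstrained quadratics. Here it holds for every $f$ in the class and every closed convex set.

\subsection{A matching lower bound}

\begin{theorem}\label{th:opt-low}
For all $L>\mu>0$ and $N\ge1$, statements (a) and (b) of Lemma~\ref{lem:chain} hold with $\Lambda=1/a_N^2$ for the gradient of a $\mu$-strongly convex, $L$-smooth quadratic. Hence the bound $R/a_N$ of Theorem~\ref{th:opt} is exactly optimal among $N$-projection methods.
\end{theorem}
\begin{proof}
Scale $f$ so that $\mu L=1$. Then $\mu=\sqrt\sigma$ and $(L+\mu)/2=\coth\vartheta$. Take $H=\mathrm{diag}(\mu,L)$. Since $(H-\mu I)(H-LI)=0$,
\[
\ip{\zeta}{H\zeta}=\tfrac12\left(\|H\zeta\|^2+\|\zeta\|^2\right)\tanh\vartheta .
\]
Let $S_j=\sinh((2j+1)\vartheta)$. For $j=1,\dots,N$, choose $\zeta_{j-1}$ with
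\[
\frac{\|H\zeta_{j-1}\|}{\|\zeta_{j-1}\|}=\coth j\vartheta,\qquad\|\zeta_{j-1}\|^2=\frac{4\cosh\vartheta\,\sinh^2j\vartheta}{S_{j-1}S_j}.
\]
This is possible because $\mu<1<\coth j\vartheta\le\coth\vartheta<L$. Then
\[
\Phi^\pm(\zeta_{j-1})=\frac{\sinh(2j\vartheta)\cosh\vartheta\pm\cosh(2j\vartheta)\sinh\vartheta}{S_{j-1}S_j},
\]
that is, $\Phi^+(\zeta_{j-1})=1/S_{j-1}$ and $\Phi^-(\zeta_{j-1})=1/S_j$. Let $\zeta_N$ be an eigenvector for $\mu$ with $\|\zeta_N\|^2=1/(\mu S_N)$. Then \eqref{link} holds.

To compute $\Lambda$, put $D_j=\big(\cosh((2j+1)\vartheta)-\cosh\vartheta\big)/(S_j\sinh\vartheta)$. We have $D_0=0$ and
\[
D_j-D_{j-1}=\frac{(S_j-S_{j-1})\cosh\vartheta-\sinh2\vartheta}{S_{j-1}S_j\sinh\vartheta}=\frac{2\cosh\vartheta\,(\cosh2j\vartheta-1)}{S_{j-1}S_j}=\|\zeta_{j-1}\|^2 .
\]
Consequently
\[
1/\Lambda=1+\mu S_ND_N=1+\sqrt\sigma\sinh2N\vartheta+(1+\sigma)\sinh^2N\vartheta=a_N^2 .\qedhere
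\]
\end{proof}

\section{Conclusion}

We have determined the minimax error after $N$ projections, both for strongly monotone VI and for strongly convex minimization. Explicit schemes attain it with two and three evaluations per projection, respectively. In particular, no tuning of a one-projection extra-point iteration can improve on \eqref{scheme1} in the worst case. Two questions are not settled here: the best constant per evaluation for nonlinear operators satisfying \eqref{sm}, and whether three gradients per projection are necessary in Theorem~\ref{th:opt}.

\begin{appendices}
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Identify $\R^n$ with the $2\times(n/2)$ matrices under the Frobenius inner product, so that $F(X)=HX$. Set
\[
\zeta_j^\pm=\frac12\left(\zeta_j\pm\frac{\|\zeta_j\|}{\|H\zeta_j\|}H\zeta_j\right)\quad(j<N),\qquad\zeta_N^+=\zeta_N,\qquad\zeta_N^-=0 .
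\]
Then $\zeta_j=\zeta_j^++\zeta_j^-$ and $\zeta_j^+\perp\zeta_j^-$. For $j<N$ we have $\ip{\zeta_j^\pm}{H\zeta_j}=\pm\Phi^\pm(\zeta_j)$. In particular every $\zeta_j^+$ is nonzero, and \eqref{link} says that
\begin{equation}\label{link2}
\ip{\zeta_{j-1}^-}{H\zeta_{j-1}}+\ip{\zeta_j^+}{H\zeta_j}=0,\qquad j=1,\dots,N .
\end{equation}
Denote the queries of the method by $X_0,\dots,X_{N-1}$ and its output by $X_N$.

\paragraph{Part (a).}
For orthonormal $v_0,\dots,v_N\in\R^{3N+3}$, define
\[
W_0=\zeta_0^+v_0^\top,\qquad W_j=\zeta_{j-1}^-v_{j-1}^\top+\zeta_j^+v_j^\top\quad(1\le j\le N),\qquad\Z=W_0+\mathrm{span}\{W_1,\dots,W_N\}.
\]
The $W_j$ are nonzero and mutually orthogonal. The point $X^*=\sum_jW_j=\sum_j\zeta_jv_j^\top$ lies in $\Z$, and \eqref{link2} gives $\ip{HX^*}{W_j}=0$ for $j\ge1$. Thus $X^*$ solves the VI, and $\|X^*\|^2=\sum_j\|\zeta_j\|^2$.

We choose the $v_k$ while the method runs. When it produces $X_k$, let $v_k$ be a unit vector orthogonal to $v_0,\dots,v_{k-1}$ and to the rows of $X_0,\dots,X_k$. These are at most $3N+2$ conditions, so such a vector exists. If $k<N$, answer the query with
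\[
W_0+\sum_{j=1}^k\frac{\ip{W_j}{X_k}}{\|W_j\|^2}W_j ,
\]
which involves only $v_0,\dots,v_k$. At the end we have $X_kv_j=0$ for all $j\ge k$, and hence $\ip{W_j}{X_k}=0$ for $j>k$. So every answer is the true projection onto the final set $\Z$. Since $X_Nv_N=0$,
\[
\|X_N-X^*\|^2\ge\|X^*v_N\|^2=\|\zeta_N\|^2=\Lambda\|X^*\|^2 .
\]

\paragraph{Part (b).}
We hide the chain among many homogeneous copies and rotate it at random, as in the block Krylov reduction of \cite{Chewi}. Let $n=2(N+1)m$, and split each $X$ into blocks $X^{(0)},\dots,X^{(N)}\in\R^{2\times m}$. Let $\Z_0$ consist of the matrices with
\[
X^{(j)}=\zeta_j^+t_j^\top+\zeta_j^-t_{j+1}^\top,\qquad 0\le j\le N,
\]
where $t_0=e_1$, $t_{N+1}=0$, and $t_1,\dots,t_N\in\R^m$ are arbitrary. By \eqref{link2}, the solution $X^*$ on $\Z_0$ has blocks $\zeta_je_1^\top$. The projection of $X$ onto $\Z_0$ has the parameters
\[
t_j^\top=\frac{(\zeta_{j-1}^-)^\top X^{(j-1)}+(\zeta_j^+)^\top X^{(j)}}{\|\zeta_{j-1}^-\|^2+\|\zeta_j^+\|^2},\qquad1\le j\le N .
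\]
For a subspace $Y\subseteq\R^m$, let $V_k(Y)$ be the space of row vectors whose blocks $k,\dots,N$ lie in $Y$. The last formula shows that
\begin{equation}\label{advance}
\text{if the rows of $X$ lie in $V_k(Y)$, then the rows of $P_{\Z_0}(X)$ lie in $V_{k+1}(Y)$.}
\end{equation}

Let $U$ be a Haar-distributed orthogonal matrix of order $n/2$, and put $\Z=\Z_0U$. The solution is $X^*U$, and $\PZ(X)=P_{\Z_0}(XU^\top)U$. Fix the random seed of the method and reveal $U$ gradually. For each $k$, first reveal the two rows of $\tilde X_k=X_kU^\top$, one at a time. If $k<N$, then reveal the rows of $P_{\Z_0}(\tilde X_k)U$. Let $T$ be the span of those rows of the matrices $\tilde X_i$ and $P_{\Z_0}(\tilde X_i)$ that have been processed so far.

Each step reveals the image, under $U^\top$ or $U$, of a vector determined by the past. By invariance of the Haar measure, $U$ therefore remains conditionally uniform among the orthogonal matrices with the revealed action on $T$. So the component of a new row of $\tilde X_k$ in $T^\perp$ has a length determined by the past and, if it is nonzero, a uniform direction. Multiply this direction by an independent $\chi$ variable with $\dim T^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $T$. The result is a standard Gaussian vector $g$, independent of the past, and the new row lies in $T+\R g$. If the component is zero, let $g$ be a fresh Gaussian vector. In both cases $g$ carries no further information about $U$.

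This produces $2(N+1)$ independent Gaussian vectors. Let $Y\subseteq\R^m$ be the span of their $2(N+1)^2$ blocks. By \eqref{advance} and induction on $k$, the rows of $\tilde X_k$ lie in $V_k(Y)$. Comparing the last blocks of $\tilde X_N$ and $X^*$ gives
\[
\|X_N-X^*U\|^2\ge\|\zeta_N\|^2\,\mathrm{dist}(e_1,Y)^2 .
\]
The law of $Y$ is rotation invariant, so $\mathbb{E}\,\mathrm{dist}(e_1,Y)^2\ge1-2(N+1)^2/m=1-4(N+1)^3/n$. After averaging over the seed, the claimed bound holds for some fixed $U$. \qed

\subsection{Proof of Theorem \ref{th:res-low}}\label{app:res}

Let $r\in(0,\sqrt\theta)$, so that $\ell(1-r^2)/r>\mu$. Choose $r$ close to $\sqrt\theta$, then $m>N$ large, and then $t\in(0,r^m)$ small, so that
\begin{equation}\label{choice}
\frac{\ell(1-r^2)}{r}\ge\mu+\frac{2\ell t}{r^m},\qquad\sum_{i=N+1}^m(r^i-t)^2\ge(1-\delta)\theta^N\sum_{i=1}^mr^{2i}.
\end{equation}
Take an integer $d\ge(N+1)m/(t\delta)$ and the product of simplices
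\[
\Z=\Big\{z\in\R^{m\times d}:\ z\ge0,\ \sum_jz_{ij}\le r^i\ \text{ for }i=1,\dots,m\Big\}.
\]
Draw $j_1,\dots,j_m$ independently and uniformly from $\{1,\dots,d\}$. Write $\xi_i=z_{ij_i}$, $\xi_0=1$ and $b=\mu-c\in[0,\ell]$. Define $F_{ij}(z)=\mu z_{ij}$ for $j\ne j_i$, and
\[
F_{ij_i}(z)=c\,\xi_i+\min\big\{b\min(\xi_i,t),\ bt-\ell(\xi_{i-1}-t)_+\big\}.
\]
The threshold $t$ hides the indices from a randomized method, as in \cite{WS}. Let $z^*$ have the entries $z^*_{ij_i}=r^i$ and zeros elsewhere.

\paragraph{The operator satisfies \eqref{gsm}.}
On the coordinates $j\ne j_i$, the map $G=F-cI$ is multiplication by $b\le\ell$. If $\Delta$ denotes the increment between two points, then
\[
|\Delta G_{ij_i}|^2\le\ell^2|\Delta\min(\xi_i,t)|^2+\ell^2|\Delta(\xi_{i-1}-t)_+|^2 .
\]
The increments of $\min(\xi_i,t)$ and $(\xi_i-t)_+$ have the same sign and sum to $\Delta\xi_i$. Summing over $i$ shows that $G$ is $\ell$-Lipschitz.

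Next write $\xi_i=r^i(1-w_i)$, where $w_i\in[0,1]$ and $w_0=0$. We have $F_{ij_i}(z)\le\mu\xi_i-\ell\xi_{i-1}+2\ell t$. The coordinates $j\neq j_i$ cancel in the following difference, and so
\[
\ip{F(z)}{z-z^*}-\mu\|z-z^*\|^2\ge\sum_{i=1}^mr^{2i}w_i\left(\frac\ell r(1-w_{i-1})-\mu-\frac{2\ell t}{r^m}\right).
\]
The right side is nonnegative by \eqref{choice}, because
\[
\sum_{i=1}^mr^{2i}w_i(1-w_{i-1})\ge\sum_{i=1}^mr^{2i}(w_i-w_{i-1})\ge(1-r^2)\sum_{i=1}^mr^{2i}w_i .
\]
This proves \eqref{gsm}. Applying it at $z^*+\varepsilon(z-z^*)$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $z^*$ solves \eqref{vi}.

\paragraph{Each evaluation reveals one index.}
Projecting the output onto $\Z$ does not increase its error, so we regard it as a feasible query with number $N+1$. Let $F^{[k]}$ be obtained from $F$ by replacing the rows $i>k$ with those of $\mu z$. It depends only on $j_1,\dots,j_k$. Simulate the method, answering its $k$th query with $F^{[k]}$.

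In the simulation, the $k$th query is independent of $j_k,\dots,j_m$, and each of its rows has at most $1/t$ entries above $t$. Hence, with probability at least $1-(N+1)m/(td)\ge1-\delta$, the $k$th query has $\xi_i\le t$ for all $i\ge k$, simultaneously for all $k\le N+1$. When $\xi_{i-1}\le t$ and $\xi_i\le t$, we have $F_{ij_i}=\mu\xi_i$. On this event the simulated answers are therefore the true ones, and
\[
\|\hat z-z^*\|^2\ge\sum_{i=N+1}^m(r^i-t)^2\ge(1-\delta)\theta^N\|z^*\|^2 .
\]
By averaging, this has probability at least $1-\delta$ for some fixed $j_1,\dots,j_m$. \qed

\subsection{Proof of Lemma \ref{lem:move}}\label{app:move}

All four moves have $\delta\ge0$ and $\Gamma'=\Gamma+2s\delta>0$. Put $U=u-sp^*-q^*$ and $V=v-sp^*+q^*$. From \eqref{move} and $p(y')=y'-q(y')$ we get
\[
q(y')-q^*=r+\tfrac12(U-V),\qquad\Gamma'p(y')-\Gamma p(y)-2s\delta p^*=\delta(U+V)-\Gamma'r .
\]
Apply \eqref{phi} to the pair $(y',y)$ with weight $\Gamma$, and to the pair $(y',z^*)$ with weight $2s\delta$. The sum is
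\begin{align*}
\Gamma'\phi(y')-\Gamma\phi(y)&\le\ip{r+\tfrac12(U-V)}{\delta(U+V)-\Gamma'r}\\
&=\tfrac\delta2\left(\|U\|^2-\|V\|^2\right)+\left(\delta-\tfrac{\Gamma'}2\right)\ip rU+\left(\delta+\tfrac{\Gamma'}2\right)\ip rV-\Gamma'\|r\|^2 .
\end{align*}
The two quadratic terms of $E_s$ change by
\[
-\tfrac\delta2\left(\|U\|^2-\|V\|^2\right)+(1+\tau')\alpha\ip rU+(1-\tau')\beta\ip rV+\tfrac12\left((1+\tau')\alpha^2+(1-\tau')\beta^2\right)\|r\|^2 .
\]
Thus $E_s$ does not increase provided that
\begin{equation}\label{cond}
(1+\tau')\alpha=\tfrac{\Gamma'}2-\delta,\qquad(1-\tau')\beta=-\tfrac{\Gamma'}2-\delta,\qquad(1+\tau')\alpha^2+(1-\tau')\beta^2\le2\Gamma' .
\end{equation}
For the moves A, B, C, D, the values of $\delta$ are
\[
\frac{1-s}2,\qquad\frac{(1-s)(2+s)}2,\qquad\frac{(1+s)^2}2,\qquad\frac{1-s}2 .
\]
The two equalities in \eqref{cond} follow by substitution from Table~\ref{tab:moves}. For move B, use $1+\tau'=(1+s)^2/2$ and $1-\tau'=(1-s)(3+s)/2$.

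For move C, the inequality in \eqref{cond} reduces to $(1+s)^2\le4$. The other moves have $|\tau'|<1$. Eliminating $\alpha$ and $\beta$ and multiplying by $(1-\tau'^2)/2$ turns the inequality into
\[
\Gamma'(1-\tau\tau')-\delta^2-\tfrac14\Gamma'^2\ge0 .
\]
For the moves A, B and D, the left side equals, respectively,
\[
0,\qquad\tfrac14s(1-s)^2(2+s)(3+2s),\qquad\tfrac14(1-s)^2(s^2+4s+2).
\]
All three values are nonnegative. \qed

\end{appendices}
\end{document}
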